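# A Short Proof of Convergence for Discrete Simultaneous Perturbation Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete simultaneous perturbation stochastic approximation (DSPSA) minimizes a loss function on $\mathbb Z^p$ from two noisy measurements per iteration. Wang (2013) gives conditions for its almost sure convergence and an upper bound on its mean squared error. We prove the convergence theorem with one stopped telescoping sum. The squared error is multiplied by a slowly rising deterministic weight, so that a bound on the product already forces the error to become small. No martingale convergence theorem, Robbins–Siegmund lemma or subsequence argument is used, and the assumption of bounded iterates is not needed. A second choice of weight gives the mean squared error bound with its original constants.

# Chapter 1. Introduction

Section 1.1 explains the idea of the proof, Section 1.2 states the problem and reviews earlier proofs, and Section 1.3 lists the results.

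## 1.1 Motivation

A convergence proof in stochastic approximation usually has two stages. One shows that the iterates return close to the solution, and the other shows that they stop oscillating. Showing only that the error stays bounded is easier, since a first-passage estimate suffices.

We obtain convergence from that easier estimate. Multiply the squared error by a weight that climbs from $1$ to $R^2$. If the weight climbs slowly enough, the drift toward the solution pays for its growth, and the product stays below $R$ with probability $1-O(1/R)$. On that event the squared error is eventually at most $1/R$.

## 1.2 Discrete Stochastic Optimization

### 1.2.1 Problem Statement

A loss function $L:\mathbb Z^p\to\mathbb R$ has a unique minimizer $\theta^*$. The task is to find $\theta^*$ from measurements $y(\theta)=L(\theta)+\varepsilon(\theta)$, where $\varepsilon$ is noise. DSPSA adapts the simultaneous perturbation method of Spall (1992) to this setting.

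### 1.2.2 Previous Work on Convergence

#### 1.2.2.1 Proofs Through the Noise Series

Wang (2013, Theorem 2.1) assumes bounded iterates, shows that the tails of two martingale series vanish, and argues by contradiction at a cluster point. As written, the last step applies to all late iterations a drift bound established only along a subsequence. Controlling the accumulated noise first is also the classical approach of Blum (1954) and Derman and Sacks (1959). Vajjha et al. (2022) review this line of work.

#### 1.2.2.2 Supermartingale Proofs

The shortest earlier route known to us is that of Gladyshev (1965) and Robbins and Siegmund (1971). Recent accounts are Vidyasagar (2022) and Weissmann (2026). The supermartingale convergence theorem gives a limit for the squared error, and summability of the drift identifies the limit as zero. This route does not require bounded iterates either.

Neri et al. (2025) avoid the convergence theorem but keep two stages. Summability of the drift supplies a time at which a concave function of the error is small in mean, and Ville's inequality is applied from that time on.

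#### 1.2.2.3 Weighted Maximal Inequalities

Our first-passage computation is the classical one behind the inequalities of Kolmogorov and Ville (1939), which Kushner (1967) applies to Lyapunov functions. Deriving a strong law from a maximal inequality with weights is an idea of Hájek and Rényi (1955) and Chow (1960); see also Fazekas (2014).

For stochastic iterations, Liu and Yuan (2022) obtain polynomial almost sure rates from the Robbins–Siegmund lemma. Pham et al. (2025) bound the error by a shrinking boundary, for light-tailed noise and gains of order $1/k$.

## 1.3 Summary of Main Results

Theorem 2.1 below is Wang's almost sure convergence theorem with one hypothesis removed. What we add to the ideas above is the capped weight (2.3), which works for every admissible gain sequence, and Lemma 2.1, which shows that the drift can pay for that weight. With them, a single first-passage estimate is the whole proof. Theorem 3.1 is Wang's mean squared error bound. The proofs use none of the results cited above.

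# Chapter 2. The DSPSA Algorithm and Its Convergence

Section 2.1 recalls the algorithm and its conditions, and Section 2.2 proves convergence.

## 2.1 Algorithm Description

A unit hypercube means a closed cube $z+[0,1]^p$ with $z\in\mathbb Z^p$. Each $\theta\in\mathbb R^p$ lies in the unit hypercube with middle point $\pi(\theta)=\lfloor\theta\rfloor+\mathbf 1_p/2$. Write $[\cdot]$ for componentwise rounding and $\Delta^{-1}$ for the componentwise inverse of a random perturbation vector $\Delta$. From an initial point $\hat\theta_0$, DSPSA repeats the following steps.

**Step 1.** Draw a copy $\Delta_k$ of $\Delta$, independent of the past.

**Step 2.** Measure $y$ at $\hat\theta_k^\pm=[\pi(\hat\theta_k)\pm\Delta_k/2]$, with noises $\varepsilon_k^\pm$, and form $\hat g_k=\big(y(\hat\theta_k^+)-y(\hat\theta_k^-)\big)\Delta_k^{-1}$.

**Step 3.** Set $\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k$.

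Let $\mathcal F_k=\sigma(\hat\theta_0,\dots,\hat\theta_k)$, and for a middle point $m$ let

$$\bar g(m)=E\Big(\big(L([m+\Delta/2])-L([m-\Delta/2])\big)\Delta^{-1}\Big).$$

The conditions, numbered as in Wang (2013), are these.

- **(i)** $a_k>0$, $\sum_k a_k=\infty$ and $S=\sum_k a_k^2<\infty$.
- **(ii)** The components of $\Delta_k$ are independent, and $\|\Delta_k^{-1}\|^2\le l$ for a constant $l$.
- **(iii)** $E(\varepsilon_k^+-\varepsilon_k^-\mid\mathcal F_k,\Delta_0,\dots,\Delta_k)=0$ a.s., and $\sup_k\operatorname{var}(\varepsilon_k^\pm)<\infty$.
- **(iv)** $\sup_k E\big(L(\hat\theta_k^+)-L(\hat\theta_k^-)\big)^2<\infty$.
- **(v)** $\bar g(m)^T(\theta-\theta^*)>0$ whenever $\theta\ne\theta^*$ lies in the unit hypercube with middle point $m$.

## 2.2 Almost Sure Convergence

Put

$$V_k=\|\hat\theta_k-\theta^*\|^2,\qquad h(\theta)=\bar g(\pi(\theta))^T(\theta-\theta^*),$$

and write $E(X;G)$ for $E(X1_G)$. We take $EV_0<\infty$; Remark 2 shows that this loses nothing.

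By (iii) and (iv), there is a constant $b$ that bounds $E\big(L(\hat\theta_k^+)-L(\hat\theta_k^-)\big)^2+E(\varepsilon_k^+-\varepsilon_k^-)^2$ for all $k$. Conditioning as in (iii) removes the noise from the conditional mean of $\hat g_k$. It also removes the cross term from $E\big(y(\hat\theta_k^+)-y(\hat\theta_k^-)\big)^2$. Step 1 and (ii) therefore give

$$E(\hat g_k\mid\mathcal F_k)=\bar g(\pi(\hat\theta_k)),\qquad E\|\hat g_k\|^2\le lb. \tag{2.1}$$

In particular, every $\hat\theta_k$ is square integrable. Since $V_{k+1}=V_k-2a_k\hat g_k^T(\hat\theta_k-\theta^*)+a_k^2\|\hat g_k\|^2$, we get

$$E(V_{k+1};G)\le E\big(V_k-2a_kh(\hat\theta_k);G\big)+lb\,a_k^2\qquad\text{for all }G\in\mathcal F_k. \tag{2.2}$$

**Lemma 2.1.** Assume (v) and fix $R>0$. For all sufficiently small $\mu>0$, we have $h(\theta)\ge\mu\|\theta-\theta^*\|^2$ on the ball $\|\theta-\theta^*\|^2\le R$.

*Proof.* Finitely many unit hypercubes meet the ball. On one of them, with middle point $m$, consider the concave function

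$$\theta\mapsto\bar g(m)^T(\theta-\theta^*)-\mu\|\theta-\theta^*\|^2 .$$

It vanishes at $\theta^*$, and by (v) it is positive at every vertex other than $\theta^*$ once $\mu$ is small. By concavity it is then nonnegative on the whole hypercube. Taking $m=\pi(\theta)$ gives the claim. Q.E.D.

**Theorem 2.1.** Under conditions (i)–(v), $\hat\theta_k\to\theta^*$ a.s.

*Remarks:*

1. Wang's statement has the further condition (vi), that $\sup_k\|\hat\theta_k\|<\infty$ a.s. We do not use it.

2. The initial point may have any distribution. The proof uses (ii)–(iv) only through (2.1), which survives conditioning on $\{V_0\le r\}$ with $b$ replaced by $b/P(V_0\le r)$. Apply the theorem on these events and let $r\to\infty$.

*Proof.* Fix $R\ge1$ and define

$$w_k=\min\{R^2,\ 1+2\mu(a_0+\dots+a_{k-1})\}. \tag{2.3}$$

Choose $\mu>0$ so small that Lemma 2.1 applies and $\sum_k w_{k+1}a_k^2\le2S$. The latter is possible because $w_k\le R^2$ and each $w_k\to1$ as $\mu\to0$. Since $w_{k+1}\ge1$,

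$$(1-2\mu a_k)w_{k+1}\le w_{k+1}-2\mu a_k\le w_k. \tag{2.4}$$

Let $\tau$ be the first $k$ with $w_kV_k>R$, or $\infty$ if there is none. On the event $\{\tau>k\}\in\mathcal F_k$ we have $V_k\le R$, so $h(\hat\theta_k)\ge\mu V_k$. Multiplying (2.2) by $w_{k+1}$ and using (2.4) gives

$$E(w_{k+1}V_{k+1}-w_kV_k;\ \tau>k)\le lb\,w_{k+1}a_k^2 .$$

Sum over $k<N$. The left side telescopes to $E(w_{\tau\wedge N}V_{\tau\wedge N})-EV_0$. The variable $w_{\tau\wedge N}V_{\tau\wedge N}$ is nonnegative and exceeds $R$ when $\tau\le N$, so its mean is at least $R\,P(\tau\le N)$. Letting $N\to\infty$,

$$R\,P(\tau<\infty)\le EV_0+lb\sum_k w_{k+1}a_k^2\le EV_0+2lbS. \tag{2.5}$$

Because $\sum_k a_k=\infty$, we have $w_k=R^2$ for all large $k$. Hence $\tau=\infty$ forces $V_k\le1/R$ for all large $k$, and

$$P\Big(\limsup_{k\to\infty}V_k>\frac1R\Big)\le\frac{EV_0+2lbS}{R}.$$

As $R\to\infty$, the left side increases to $P(\limsup_k V_k>0)$ and the right side tends to $0$. Q.E.D.

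The argument is not confined to the lattice. Suppose that (i) and (2.2) hold for some $h\ge0$ that is bounded away from zero on each compact annulus about $\theta^*$, as in Gladyshev (1965). In place of Lemma 2.1, take $\mu$ so small that $h(\theta)\ge\mu\|\theta-\theta^*\|^2$ for $R^{-2}\le\|\theta-\theta^*\|^2\le R$. The case $V_k<R^{-2}$ then adds at most $(w_{k+1}-w_k)/R^2$ to the bound for step $k$. These terms sum to less than $1$, so the proof goes through with $1$ added to the bounds in (2.5).

# Chapter 3. Rate of Convergence

When the drift inequality of Lemma 2.1 holds in mean at every iteration, no stopping time is needed and the weight can grow exponentially in the summed gains. This is the usual integrating factor for recursions of the type studied by Chung (1954).

For real $x\ge0$ let $a_x=a/(1+A+x)^\alpha$, where $a>0$, $A\ge0$ and $1/2<\alpha\le1$. Given $\mu>0$, put

$$W(x)=\exp\Big(2\mu\int_0^x a_t\,dt\Big),\qquad C(\alpha)=W(1)\Big(1+\frac1{1+A}\Big)^{2\alpha}.$$

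**Theorem 3.1.** Use these gains and assume (ii)–(iv). If $Eh(\hat\theta_k)\ge\mu\,EV_k$ for all $k$, then

$$EV_k\le\frac1{W(k)}\Big(EV_0+lb\,C(\alpha)\int_0^k a_x^2\,W(x)\,dx\Big)\qquad\text{for all }k\ge0. \tag{3.1}$$

*Remarks:*

1. For $\alpha<1$,
$$W(x)=\exp\Big(\frac{2\mu a}{1-\alpha}\big((1+A+x)^{1-\alpha}-(1+A)^{1-\alpha}\big)\Big),$$
and for $\alpha=1$, $W(x)=\big((1+A+x)/(1+A)\big)^{2\mu a}$. Substitution turns (3.1) into inequalities (3.3a) and (3.3b) of Wang (2013), with the same $C(\alpha)$.

2. The original proof also requires $2\mu a_k<1$. This one does not.

*Proof.* Since $a_x$ decreases, $W(j+1)\le e^{2\mu a_j}W(j)$, and so $(1-2\mu a_j)W(j+1)\le W(j)$. Apply (2.2) on the whole sample space and multiply by $W(j+1)$ to get

$$W(j+1)EV_{j+1}-W(j)EV_j\le lb\,a_j^2\,W(j+1). \tag{3.2}$$

For $x\in[j,j+1]$ we have $\int_x^{j+1}a_t\,dt\le\int_0^1a_t\,dt$, so $W(j+1)\le W(1)W(x)$. Also $a_j\le\big(1+\frac1{1+A}\big)^\alpha a_x$. Therefore

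$$a_j^2\,W(j+1)\le C(\alpha)\int_j^{j+1}a_x^2\,W(x)\,dx.$$

Summing (3.2) over $j<k$ gives (3.1). Q.E.D.

# Chapter 4. Conclusions

Both theorems follow by weighting the one-step inequality (2.2) and summing. A capped weight, linear in the summed gains, gives almost sure convergence when the sum is stopped at a first passage. An exponential weight without stopping gives the mean squared error bound for all $1/2<\alpha\le1$ at once.
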